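# Sharp Safety Factors for Decoupled Hamilton-Jacobi Reachability with Non-Oscillatory Linear Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a game with decoupled dynamics, Chen and Tomlin proposed to reconstruct the reachability value from the fixed-time values of the subsystems. The reconstruction is cheap, but it can overestimate the miss distance and declare an unsafe state safe. We ask how much the target must be enlarged to make it safe, and whether another efficient method could do with less. We consider a cube target and $N\ge2$ observable single-input, single-output linear axes of order at least two. Each axis has real poles, a nonnegative impulse response, and a matched disturbance weaker than the control. For identical axes of order $n$, enlargement by $2m+1$ suffices for any positive integer $m$ with $(m+1)^N>1+mNn$, at every state and horizon. In particular, logarithmically many axes give the factor 3. For every $m$, achieving any smaller constant on this class is NP-hard when $N$ and $n$ are part of the input. For unequal axes we determine the necessary enlargement up to absolute constants. For double integrators it is exactly the ratio of the two largest net accelerations, so the reconstruction is exact for the symmetric quadrotor model on which it was first tested.

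## I. Introduction

Hamilton-Jacobi (HJ) reachability certifies safety through a differential game. One player steers the system away from a target set, the other steers it toward that set, and the value measures the closest approach over a time horizon [2]. A grid-based solution has a cost exponential in the state dimension, which makes methods that work on subsystems attractive.

Projection methods [3], [4] accept conservative results in return for a lower dimension. For decoupled dynamics and a product target, Chen and Tomlin [1] proposed instead to solve a fixed-time game in each subsystem, maximize the values over the subsystems, and then minimize over time. They stated that this recovers the full value exactly. The approach was extended to self-contained subsystems in [5]. Recent exact decompositions such as [6] split the task rather than the state.

The reconstruction in [1] lets the evading player use a different control for each possible collision time, whereas one control has to work for all times. It is known that a union of fixed-time unavoidable sets can be strictly smaller than the unavoidable tube [7], and Section IV shows that this happens for two double integrators. Yet the quadrotor experiment in [1] agrees with an analytic solution. This raises a quantitative question that, to our knowledge, has not been studied: *how wrong can the reconstruction be, and can an efficient method do better?*

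The closest positive results are in the evasion theory of Pontryagin and Mishchenko [8], [9]. Their maneuver uses a control parameter missed by a curve with boundedly many zeros, and Lemma 2 below is a counting version of that idea. They bound the distance that the evader can keep, whereas we compare this distance with the optimum. On the negative side, finding large empty boxes among points is hard when the ambient dimension grows [10]. Our hardness results already apply to two outputs.

This paper answers the question for the linear axes of Definition 1, on each of which the evader is the stronger player.

- For $N$ identical axes of order $n$, the reconstruction is within a factor $2m+1$ of the true value whenever $(m+1)^N>1+mNn$ (Theorem 1). The constant cannot be lowered on this class, even for integrator chains (Theorem 5).
- On the same class, $2m+1$ is the exact threshold between polynomial time and NP-hardness for rational instances with polynomial responses. For fixed $N$ and growing $n$, the reconstruction achieves $O(n^{1/(N-1)})$, and every smaller exponent is NP-hard (Theorem 3).
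- For unequal axes, a formula in the step responses gives the worst-case factor up to absolute constants (Theorem 2). For double integrators we find the factor exactly (Theorem 4).

## II. Problem Formulation

Consider $N\ge2$ decoupled axes on a horizon $[0,T]$:

$$
\dot x_i=A_ix_i+b_i(u_i-d_i),\qquad y_i=c_i^\top x_i,\qquad |u_i|\le\bar u_i,\quad |d_i|\le\bar d_i .
\tag{1}
$$

Here $x_i\in\mathbb R^{n_i}$ with $n_i\ge2$, and the initial state is $z=(x_1,\dots,x_N)$. Player 1 chooses a measurable control $u$. Player 2 chooses $d=\gamma[u]$ through a nonanticipative strategy $\gamma$. We assume that Player 1 is stronger on every axis:

$$a_i:=\bar u_i-\bar d_i>0 .$$

The free response, net impulse response and net step response of axis $i$ are

$$
p_i(t)=c_i^\top e^{A_it}x_i,\qquad h_i(t)=a_i\,c_i^\top e^{A_it}b_i,\qquad g_i(t)=\int_0^th_i .
$$

**Definition 1 (Non-oscillatory axis).** Axis $i$ is non-oscillatory if it is observable from $y_i$, the eigenvalues of $A_i$ are real, and $h_i$ is nonnegative and not identically zero on $[0,T]$.

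All axes in this paper are non-oscillatory. Examples include integrator chains, with or without linear drag and first-order actuator lags. Since $h_i$ is analytic, $g_i$ is strictly increasing on $[0,T]$. We call the axes *identical* if they differ only in their initial states, and then write $n,h,g$.

Throughout, $\|\cdot\|$ is the maximum norm. The target is the cube $\mathcal L_\rho=\{\|y\|\le\rho\}$; unequal side lengths can be absorbed into the $c_i$. The value of the game is the miss distance

$$
V(z)=\inf_\gamma\sup_u\min_{t\in[0,T]}\|y(t)\| .
\tag{2}
$$

The state is safe if $V(z)>\rho$, and Player 2 can force a collision if $V(z)<\rho$. The algorithm of [1], written in forward time, returns

$$
U(z)=\min_{t\in[0,T]}\max_iV_i(t,x_i),\qquad V_i(t,x_i)=\inf_{\gamma_i}\sup_{u_i}|y_i(t)| .
\tag{3}
$$

Each $V_i$ solves an HJ equation in $n_i$ dimensions [11].

**Definition 2 (Safety factor).** The safety factor $\kappa$ is the least constant such that $U(z)\le\kappa V(z)$ for all $z$. If there is none, $\kappa=\infty$.

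Thus $U(z)>\kappa\rho$ certifies safety with respect to $\mathcal L_\rho$. Our goal is to determine $\kappa$ and to compare it with what any polynomial-time method can achieve.

## III. Solution

### A. HJ Reachability: Open-Loop Form

A *net input* is a measurable function $w:[0,T]\to[-1,1]^N$. It produces the displacements

$$v_i(t)=(h_i*w_i)(t)=\int_0^th_i(t-s)w_i(s)\,ds .$$

These satisfy $|v_i|\le g_i$. They are Lipschitz, uniformly in $w$, with constant

$$L_0=\max_i\Big(\max_{[0,T]}|h_i|+T\max_{[0,T]}|h_i'|\Big).$$

The following reduction for matched inputs is classical. We include a proof for the information pattern in (2).

**Lemma 1.** We have

$$
V(z)=\sup_w\min_t\|p(t)+v(t)\|,\qquad U(z)=\min_t\max_i\big(|p_i(t)|+g_i(t)\big).
\tag{4}
$$

In particular, $V\le U$ and $\kappa\ge1$.

*Proof.* The strategy $d_i=(\bar d_i/\bar u_i)u_i$ gives $u_i-d_i=a_iw_i$ with $|w_i|\le1$. Hence $V$ is at most the stated supremum.

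Conversely, fix $\gamma$, $w$ and $\eta>0$. Set $u_i(t)=a_iw_i(t)+d_i(t-\eta)$, where $d=\gamma[u]$ and $d=0$ at negative times. By nonanticipativity, this defines an admissible $u$ successively on intervals of length $\eta$. The output $y_i$ differs from $p_i+v_i$ by

$$a_i^{-1}\big|(h_i*d_i)(t-\eta)-(h_i*d_i)(t)\big|\le\eta L_0\bar d_i/a_i .$$

Letting $\eta\to0$ proves the first formula. The same argument at a fixed time gives $V_i(t,x_i)=\sup_{w_i}|p_i(t)+v_i(t)|=|p_i(t)|+g_i(t)$. ∎

Let $\chi_i$ be the characteristic polynomial of $A_i$. By observability, the free responses are exactly the solutions of $\chi_i(d/dt)p=0$. We use a standard consequence of Rolle's theorem: a nonzero solution of a homogeneous constant-coefficient equation of order $k$ with real characteristic roots has at most $k-1$ real zeros. Since $g_i'$ is a free response, for each constant $\theta$ the function $p_i+\theta g_i$ either vanishes identically or has at most $n_i$ zeros.

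### B. Safety Factor: Identical Axes

We first show that some constant net input keeps the output away from the origin.

**Lemma 2.** Let $m_1,\dots,m_N\ge0$ be integers such that

$$
\prod_i(m_i+1)>1+\sum_im_in_i .
\tag{5}
$$

For every $z$ there is $\theta\in[-1,1]^N$ such that, at each $t\in(0,T]$, some axis with $m_i\ge1$ satisfies

$$|p_i(t)+\theta_ig_i(t)|\ge g_i(t)/m_i .$$

*Proof.* Axes with $m_i=0$ affect neither side of (5), so we set $\theta_i=0$ on them and discard them. On each remaining axis, take the $m_i+1$ levels

$$\Theta_i=\{-1+2j/m_i:\ 0\le j\le m_i\}.$$

Let $\beta_i(t)$ be the level nearest to $-p_i(t)/g_i(t)$, choosing the smaller one in a tie.

If $-p_i/g_i$ is constant, so is $\beta_i$. Otherwise this ratio meets each of the $m_i$ midpoints between consecutive levels at most $n_i$ times. After removing at most $\sum m_in_i$ times, $(0,T]$ therefore splits into at most $1+\sum m_in_i$ intervals on which the vector $\beta$ is constant. By (5), some $\theta\in\prod\Theta_i$ differs from all these constant values.

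On each interval there is an $i$ with $\theta_i\ne\beta_i(t)$. The levels are $2/m_i$ apart, so $|\theta_i+p_i(t)/g_i(t)|\ge1/m_i$. The conclusion extends to the removed times by continuity. ∎

**Theorem 1.** Suppose the axes are identical, and let $m\ge1$ be an integer with

$$
(m+1)^N>1+mNn .
\tag{6}
$$

Then $V(z)\le U(z)\le(2m+1)V(z)$ for every $z$. A constant net input achieves a miss distance of at least $U(z)/(2m+1)$.

*Proof.* Apply Lemma 2 with all $m_i=m$, and put $Y(t)=\|p(t)+g(t)\theta\|$. Then $g\le mY$ and $\|p\|\le Y+g$ on $[0,T]$. For every $t$,

$$U(z)\le\|p(t)\|+g(t)\le Y(t)+2g(t)\le(2m+1)Y(t).$$

Minimize over $t$ and use Lemma 1. ∎

**Corollary 1.** Identical axes have $\kappa\le4n^{1/(N-1)}+1$. They have $\kappa\le3$ if $2^N>1+N(n-1)$.

*Proof.* The integer $m=\lfloor(Nn)^{1/(N-1)}\rfloor$ satisfies $(m+1)^N>(m+1)Nn$, and hence (6). Also $N^{1/(N-1)}\le2$. For $m=1$, the only midpoint in Lemma 2 is zero. A nonzero $p_i$ has at most $n-1$ zeros, so in this case $n$ can be replaced by $n-1$ in (6). ∎

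### C. Safety Factor: Unequal Axes

For $t\in(0,T]$, define

$$
G(t)=\max_ig_i(t),\qquad
\delta(t)=\max_{|I|\ge2}\ \min_{i\in I}\Big(\frac1{n_i}\prod_{j\in I\setminus\{i\}}g_j(t)\Big)^{1/(|I|-1)},
\tag{7}
$$

where $I$ ranges over sets of axes. Put $K=\sup_{0<t\le T}G(t)/\delta(t)$.

**Theorem 2.** For arbitrary non-oscillatory axes,

$$K/4\le\kappa\le4K+1 .$$

*Proof.* **Upper bound.** We may assume $K<\infty$ and $U=U(z)>0$. Let $t_0$ be the largest time in $(0,T]$ with $G(t_0)\le2KU/(4K+1)$. For $t\le t_0$, every net input gives

$$\|y(t)\|\ge\max_i\big(|p_i(t)|-g_i(t)\big)\ge U-2G(t)\ge\frac U{4K+1}.$$

If $t_0=T$, we are done. Otherwise $G(t_0)=2KU/(4K+1)$, so $\delta:=\delta(t_0)\ge2U/(4K+1)$.

Let $I$ attain the maximum in (7) at $t_0$. Set $m_i=\lfloor2g_i(t_0)/\delta\rfloor$ for $i\in I$ and $m_i=0$ otherwise. With $\Pi=\prod(m_i+1)$, every $i\in I$ satisfies

$$\frac\Pi{m_i+1}>\prod_{j\in I\setminus\{i\}}\frac{2g_j(t_0)}\delta\ge2^{|I|-1}n_i\ge|I|\,n_i .$$

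Hence $\Pi>\sum_{i\in I}(m_i+1)n_i$, which implies (5). At each $t\ge t_0$, the input of Lemma 2 gives, for some $i$,

$$\|y(t)\|\ge g_i(t_0)/m_i\ge\delta/2\ge U/(4K+1).$$

**Lower bound.** Fix $t_0\in(0,T)$, and write $g_i,G,\delta$ for the values at $t_0$. By continuity at $T$, it suffices to show $\kappa\ge G/(4\delta)$. We may assume $G>4\delta$. We construct a free motion that sweeps the box of possible displacements in a very short time. It follows a Lissajous curve of the kind used in polynomial interpolation [12].

Let $M\ge1$ be the number of axes with $g_i>4\delta$. By (7), every set $I$ of at least two axes contains an $i$ with $\prod_{j\in I\setminus\{i\}}(g_j/\delta)\le n_i$. By removing such indices one at a time, we can number these $M$ axes so that

$$\prod_{j<k}(g_j/\delta)\le n_k,\qquad 2\le k\le M .$$

For $k\le M$, put $m_k=\lceil g_k/\delta\rceil-1\ge4$. Let $D_1=1$ and $D_{k+1}=m_kD_k$. Then $D_k<n_k$ for $k\le M$. Define polynomials $q_k$ of degree $D_k$ by

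$$q_k(\cos\phi)=g_k\cos(D_k\phi),\qquad k\le M,$$

and let $q_k=0$ for $k>M$.

We claim that every $\xi\in\prod_k[-g_k,g_k]$ is within $4\delta$ of $q(s)$ for some $s\in[-1,1]$. Start with $J_1=[0,\pi]$. Suppose $J_k=[j\pi/D_k,(j+1)\pi/D_k]$ for an integer $j$. Then $g_k\cos(D_k\phi)$ takes the value $\xi_k$ somewhere on $J_k$. Divide $J_k$ into $m_k$ equal intervals, and let $J_{k+1}$ be one containing such a point. On $J_{k+1}$,

$$|g_k\cos(D_k\phi)-\xi_k|\le\frac{\pi g_k}{m_k}\le\pi\delta\,\frac{m_k+1}{m_k}\le\frac{5\pi}4\,\delta<4\delta .$$

Any $\phi\in J_{M+1}$ proves the claim, since $|\xi_k|\le4\delta$ for $k>M$.

Next we choose free responses with $p_k^\varepsilon(t_0+\varepsilon s)\to q_k(s)$ uniformly on $[-1,1]$ as $\varepsilon\to0$.

For $k\ge2$, prescribe the $j$th derivative at $t_0$ to be $\varepsilon^{-j}q_k^{(j)}(0)$ for $j<n_k$. The rescaled function has the initial data of $q_k$. It solves a monic equation of order $n_k$ whose other coefficients tend to zero, so it converges to $q_k$.

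For $k=1$, take $p_1^\varepsilon=g_1\psi/\varepsilon$. Here $\psi$ solves the equation given by a quadratic factor of $\chi_1$, with $\psi(t_0)=0$ and $\psi'(t_0)=1$. This function has no other zero.

Let $z^\varepsilon$ be the resulting state. Outside any neighborhood of $t_0$, we have $|p_1^\varepsilon|\to\infty$ uniformly on $[0,T]$. Thus $\liminf U(z^\varepsilon)\ge G$. For any net input, apply the claim to $\xi=-v(t_0)$. The uniform Lipschitz bound on $v$ gives $\limsup V(z^\varepsilon)\le4\delta$. ∎

**Corollary 2.** For identical axes, $\tfrac14n^{1/(N-1)}\le\kappa\le4n^{1/(N-1)}+1$. For general non-oscillatory axes, $\kappa$ is finite if and only if the smallest relative degree occurs on at least two axes.

*Proof.* Identical axes have $K=n^{1/(N-1)}$. In general, let $G_2(t)$ be the second largest of the $g_i(t)$, counted with multiplicity. Choosing $i$ to be the strongest axis in $I$ shows $\delta\le G_2$. Choosing $I$ to be the two strongest axes shows $\delta\ge G_2/\max_in_i$. So $K<\infty$ exactly when $G/G_2$ stays bounded as $t\to0$. Finally, $g_i(t)$ is asymptotic to a positive multiple of $t^{r_i}$, where $r_i$ is the relative degree. ∎

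### D. Safe Reconstruction Algorithm

For identical axes, Theorem 1 gives the following procedure.

1. Find the least $m\ge1$ satisfying (6).
2. Compute $U(z)$ from the subsystem values.
3. If $U(z)<\rho$, report that Player 2 can force a collision.
4. If $U(z)>(2m+1)\rho$, report that $z$ is safe. To obtain a safe control:
   - (a) List the vectors $\beta$ of Lemma 2, and choose a vector of levels $\theta$ outside the list.
   - (b) Apply $u_i(t)=a_i\theta_i+d_i(t-\eta)$ with a sufficiently small delay $\eta$.

The list has at most $1+mNn$ entries, so at most $2+mNn$ candidates need to be examined. The procedure is inconclusive when $\rho\le U(z)\le(2m+1)\rho$. We now show that, in the worst case, no efficient method has a smaller multiplicative gap unless P = NP.

### E. Computational Complexity

A *polynomial axis* of order $n$ has $A$ equal to the $n\times n$ upper shift matrix and $c$ equal to the first coordinate vector. Its free response can be any polynomial of degree less than $n$. By the choice of $b$, its impulse response can be any such polynomial allowed by Definition 1.

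**Definition 3 (Gap problem).** An instance consists of $N$ identical non-oscillatory polynomial axes, a horizon $T$, a state $z$ and a radius $\rho>0$, all rational. The $\alpha$-gap problem is to distinguish $V(z)\le\rho$ from $V(z)>\alpha\rho$.

The hardness proof uses the axes in three roles. Axis $N$ selects the times at which a collision is possible. Axis 1 encodes a combinatorial problem. The remaining axes are confined so that they cannot help Player 1.

We begin with axis $N$. A hat denotes the first $N-1$ coordinates of a vector. A *checkpoint* is a pair $(\tau,Q)\in(0,T)\times\mathbb R^{N-1}$. For a nonempty finite set $\mathcal Q$ of checkpoints, define

$$C(\mathcal Q)=\sup_w\min_{(\tau,Q)\in\mathcal Q}\|\hat v(\tau)-Q\| .$$

**Lemma 3.** Consider identical polynomial axes of order $n>|\mathcal Q|$. For every $\eta>0$ there is a state $z$ with

$$|V(z)-C(\mathcal Q)|\le\eta,\qquad U(z)\ge\min_{(\tau,Q)\in\mathcal Q}\big(\|Q\|+g(\tau)\big)-\eta .$$

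For rational data, a rational such $z$ can be computed in polynomial time.

*Proof.* Write the checkpoints as $(\tau_j,Q_j)$ for $1\le j\le k$. Move their times by at most $\eta/(2L_0)$ within $(0,T)$ to make them distinct. This changes $C(\mathcal Q)$ and the displayed minimum by at most $\eta/2$. Choose $\hat p$ by Lagrange interpolation, with $\hat p(\tau_j)=-Q_j$.

Let $R$ bound $\|\hat p\|+g$ on $[0,T]$. Let $L$ be a Lipschitz constant for this function and for all the functions $\|\hat p+\hat v\|$. Choose $0<\sigma\le\eta/(2L)$ so that the windows $[\tau_j-\sigma,\tau_j+\sigma]$ are disjoint and lie in $(0,T)$. Set

$$p_N(t)=2R\,\sigma^{-k}\prod_{j=1}^k(t-\tau_j).$$

Fix a net input, and put $Y_j=\|\hat v(\tau_j)-Q_j\|\le R$. Outside the interiors of the windows, $|p_N|\ge2R$. There $|y_N|\ge R$, and $y_N$ has the sign of $p_N$. Hence $y_N$ has a zero in every window.

At a zero in window $j$, we have $\|y\|\le Y_j+\eta/2$. Throughout that window, $\|y\|\ge Y_j-\eta/2$. Therefore $\min_t\|y(t)\|$ is within $\eta/2$ of $\min_jY_j$, which proves the estimate for $V$.

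Similarly, $\|p\|+g$ is at least $\|Q_j\|+g(\tau_j)-\eta/2$ in window $j$, and at least $2R$ outside the windows. This proves the estimate for $U$.

Rational interpolation takes polynomial time. Upper bounds for $L_0$, $L$ and $R$ can be read from the coefficients and have polynomial bit length. The same is then true of $\sigma$, $\sigma^{-k}$ and the initial state. ∎

For axis 1 we use *set splitting*. Given three-element sets $C_1,\dots,C_\mu\subseteq\{1,\dots,\nu\}$, the question is whether signs can be assigned to $1,\dots,\nu$ so that every $C_j$ receives both signs. This problem is NP-complete [13]. Put $s=\mu+\nu$.

**Lemma 4.** From a set splitting instance one can compute, in polynomial time, an integer $T$, a nonzero rational polynomial $h\ge0$ on $[0,T]$, a set $\mathcal T_1\subseteq\{1,\dots,T-1\}$, and nonempty finite sets $S_k\subset\mathbb Z$ for $k\in\mathcal T_1$, such that:

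1. If a splitting exists, some scalar net input satisfies $\operatorname{dist}((h*w)(k),S_k)\le1$ for all $k\in\mathcal T_1$.
2. Otherwise, every scalar net input satisfies $\operatorname{dist}((h*w)(k),S_k)\ge7$ for some $k\in\mathcal T_1$.
3. The numbers $T$, $\deg h$, $\max_{[0,T]}h$ and $\max_{[0,T]}|h'|$ are bounded by a polynomial in $s$.

*Proof.* We first use a step function as the kernel. Put

$$\Delta=\mu\nu,\qquad H=3\mu,\qquad B=12H^2,\qquad T=2\Delta+1 .$$

Set $e_{j\nu-i}=1$ for $1\le j\le\mu$ and $i\in C_j$. These are $H$ distinct indices in $[0,\Delta-1]$. Set $e_\Delta=B$, and let all other $e_l$ be zero. Let $h^0=e_l$ on $[l,l+1)$.

With $\xi_r=\int_{r-1}^rw\in[-1,1]$, we have

$$\zeta_k:=(h^0*w)(k)=\sum_{r=1}^ke_{k-r}\xi_r .$$

In particular,

$$
\zeta_{j\nu}=\sum_{i\in C_j}\xi_i+\sum_{r=\nu+1}^{j\nu}e_{j\nu-r}\xi_r\qquad(1\le j\le\mu),
\tag{8}
$$

$$
|\zeta_{\Delta+r}-B\xi_r|\le H\qquad(1\le r\le\Delta).
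\tag{9}
$$

Let $\mathcal T_1$ consist of the times appearing in (8) and (9). Define the following sets:

- $S^0_{j\nu}=\{-1,1\}$.
- For $r\le\nu$, the set $S^0_{\Delta+r}$ consists of the integers within $H$ of $B$ or $-B$.
- For $\nu<r\le\Delta$, it consists of the integers in $[-H,H]$.

Given a splitting, let $w$ equal the sign of $r$ on $[r-1,r)$ for $r\le\nu$, and zero afterward. Then $\zeta_k\in S_k^0$ for all $k\in\mathcal T_1$.

Conversely, suppose $\operatorname{dist}(\zeta_k,S_k^0)\le1/2$ for all $k\in\mathcal T_1$. Note that $(2H+1/2)/B\le1/(4H)$. By (9), $\xi_r$ is within $1/(4H)$ of $\pm1$ for $r\le\nu$, and within $1/(4H)$ of zero for $\nu<r\le\Delta$. The coefficients in (8) sum to at most $H$. Hence the integer $\sum_{i\in C_j}\operatorname{sign}\xi_i$ is within $1/4$ of $\zeta_{j\nu}$, and within $3/4$ of $\pm1$. It equals $\pm1$, so these signs form a splitting.

It remains to replace $h^0$ by a polynomial. Replace each jump by a linear ramp of width $1/(32BT)$. The resulting function takes values in $[0,B]$, has Lipschitz constant at most $\Lambda=32B^2T$, and is within $1/32$ of $h^0$ in $L^1[0,T]$.

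Let $h^1$ be its Bernstein polynomial of degree $D$ on $[0,T]$. By the standard properties of these polynomials [14], $h^1$ takes values in $[0,B]$, is $\Lambda$-Lipschitz, and has uniform error at most $\Lambda T/(2\sqrt D)$. With $D=(16\Lambda T^2)^2$, we get $\|h^1-h^0\|_{L^1}\le1/16$. Thus $|(h^1*w)(k)-\zeta_k|\le1/16$ for every $w$.

Taking $h=16h^1$ and $S_k=16S_k^0$ gives all three properties. ∎

We can now show that the factor in Theorem 1 is a computational threshold.

**Theorem 3.** The following statements hold for the gap problem, and the hardness statements hold even without a disturbance.

(a) Fix $m\ge1$, and restrict to instances satisfying (6). The problem is solvable in polynomial time for $\alpha=2m+1$. It is NP-hard for every constant $1\le\alpha<2m+1$.

(b) Fix $N\ge2$. The problem is solvable in polynomial time for $\alpha=4n^{1/(N-1)}+1$. It is NP-hard for $\alpha=n^\lambda$, for every constant $0<\lambda<1/(N-1)$.

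*Proof.* **Algorithms.** By Theorem 1 and the choice of $m$ in Corollary 1, it suffices to test whether $U(z)\le(2m+1)\rho$. By (4), this asks whether $2N$ rational polynomial inequalities in the single variable $t$ have a common solution in $[0,T]$. Univariate sign determination decides this in polynomial time [15].

**Construction.** Let $m\ge1$ and $N\ge2$ be arbitrary, and fix a rational $\varepsilon\in(0,1)$. Take $\bar u_i=1$ and $\bar d_i=0$. Apply Lemma 4, and multiply $h$ and all the $S_k$ by $m$. The two distances in that lemma become $m$ and $7m$. Every axis uses this impulse response.

Let $\mathcal G$ be the set of even integers of absolute value at most $g(T)+1$. Every possible value of $v_1$ is within 1 of $\mathcal G$. Let $\mathcal O=\{1,3,\dots,2m-1\}$, so that every point of $[0,2m]$ is within 1 of $\mathcal O$. Let $\mathcal T_2\subset(0,T)$ be a rational grid of $O(1+TL_0/\varepsilon)$ points that comes within $\varepsilon/(2L_0)$ of every time in $[0,T]$.

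All checkpoints have the form

$$\big(\tau,\ (q,\ g(\tau)-o_2,\ \dots,\ g(\tau)-o_{N-1})\big),\qquad q\in\mathcal G .$$

The set $\mathcal Q$ contains all checkpoints of two kinds.

- *Tests:* $\tau\in\mathcal T_1$, $\operatorname{dist}(q,S_\tau)\ge4m$, and all $o_i\in\mathcal O$.
- *Walls:* $\tau\in\mathcal T_2$, one $o_i$ equals $2m+1$, and the others lie in $\mathcal O$.

There are no walls when $N=2$.

**Case 1: a splitting exists.** Use the input from Lemma 4 on axis 1, and $w_i\equiv1$ on the other axes. Each test is missed by at least $3m\ge2m+1$ in the first coordinate. Since $v_i=g$ for $i\ge2$, each wall is missed by at least $2m+1$. Therefore $C(\mathcal Q)\ge2m+1$.

**Case 2: no splitting exists.** Fix any net input. For $2\le i\le N-1$, define the lag $\ell_i=g-v_i$. The lags are nonnegative and $2L_0$-Lipschitz, and they vanish at time zero.

Suppose all lags stay below $2m$. Choose $k\in\mathcal T_1$ with $\operatorname{dist}(v_1(k),S_k)\ge7m$. Take $q\in\mathcal G$ within 1 of $v_1(k)$, and $o_i\in\mathcal O$ within 1 of $\ell_i(k)$. Since $7m-1\ge4m$, this is a test, and it lies within 1 of $\hat v(k)$.

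Otherwise, let $t$ be the first time at which some lag, say $\ell_i$, equals $2m$. Take $o_i=2m+1$, and take each other $o_j\in\mathcal O$ within 1 of $\ell_j(t)$. At the nearest $\tau\in\mathcal T_2$, every lag differs from its value at $t$ by at most $\varepsilon$. Choosing $q$ within 1 of $v_1(\tau)$ gives a wall within $1+\varepsilon$ of $\hat v(\tau)$.

Therefore $C(\mathcal Q)\le1+\varepsilon$.

**Size.** Both $|\mathcal G|$ and $|\mathcal T_2|$ are at most $m$ times a polynomial in $s$. Moreover,

$$|\mathcal Q|\le|\mathcal T_1|\,|\mathcal G|\,m^{N-2}+|\mathcal T_2|\,|\mathcal G|\,(N-2)\,m^{N-3}.$$

So there is a polynomial $P$ with positive integer coefficients, depending only on $\varepsilon$, such that

$$n:=Nm^{N-1}P(s)$$

exceeds both $|\mathcal Q|$ and $1+\deg h$. Apply Lemma 3 with this order and $\eta=\varepsilon$. In time polynomial in $n$, we obtain a state with

$$
V(z)\ge2m+1-\varepsilon\ \text{ in Case 1},\qquad V(z)\le\rho:=1+2\varepsilon\ \text{ in Case 2}.
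\tag{10}
$$

**Parameters.** For (a), choose $\varepsilon$ so that $2m+1-\varepsilon>\alpha(1+2\varepsilon)$. Let $N\ge2$ be the least integer with $(m+1)^N>1+N^2m^NP(s)$. Then (6) holds. Since $m$ is fixed, $N=O(\log s)$, and $n$ is polynomial in $s$.

For (b), take $\varepsilon=1/2$, so that the ratio of the bounds in (10) exceeds $m$. Put $m=(NP(s))^r$ for a fixed integer $r\ge\lambda/(1-\lambda(N-1))$. Then $n$ is polynomial in $s$, and

$$n^\lambda=(NP(s))^\lambda\,m^{\lambda(N-1)}\le m .$$

In both cases, solving the gap problem decides set splitting. ∎

**Remark 1.** The hard instances have growing order $n$ and a general input vector $b$. They do not depend on uncontrollable modes. Adding $\eta T^{-n}t^{n-1}$ to $h$ makes every axis controllable and changes $V$ by at most $\eta$.

## IV. Quadrotor Collision Avoidance with Double Integrators

The relative motion in the 4D example of [1] consists of two axes of the form $\ddot y_i=u_i-d_i$. For such axes, $p_i$ is affine and $g_i(t)=a_it^2/2$.

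### A. An Unsafe State Reported as Safe

Let $a_1=2$, $a_2=1$ and $T=2$. Start axis 1 at position $-8$ with velocity $8$, and axis 2 at rest at the origin. Then

$$U(z)=\min_t\big(8|t-1|+t^2\big)=1 .$$

For every net input, $y_1(1.2)\ge1.6-1.44>0$. So $y_1$ vanishes before time $1.2$, and at that moment $|y_2|\le0.72$. Hence $V(z)\le0.72$.

With $\rho=0.8$, the reconstruction reports safety although Player 2 can force a collision. Theorem 1 of [1] therefore does not hold as stated. Its boundedness assumptions can be met here by truncating the dynamics and the target functions outside a large compact set.

### B. Exact Safety Factor

**Theorem 4.** For $N\ge2$ double integrators with $a_1\ge a_2\ge\dots\ge a_N>0$,

$$\kappa=a_1/a_2 .$$

In particular, the reconstruction is exact at every state if and only if $a_1=a_2$.

*Proof.* **Case 1: $a_1=a_2$.** Fix $\rho<U(z)$, and define

$$E_i^\pm=\{t\in[0,T]:\ \pm p_i(t)+g_i(t)\le\rho\}.$$

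By convexity, these sets are compact intervals, possibly empty. By (4), they have no common point. Outside $E_i^\pm$, the input $w_i\equiv\pm1$ gives $|y_i|>\rho$. To prove $V(z)\ge\rho$, it therefore suffices to find two disjoint sets belonging to different axes.

This is immediate if one set is empty. Otherwise, Helly's theorem on the line gives two disjoint intervals. Suppose they are $E_i^+$ and $E_i^-$, and choose $t^*$ strictly between them. Adding the two inequalities $\pm p_i(t^*)+g_i(t^*)>\rho$ gives $g_i(t^*)>\rho$.

Since $a_1=a_2$, some $j\ne i$ has $a_j\ge a_i$. Then $g_j(t^*)>\rho$, so one of $E_j^\pm$ omits $t^*$. That interval lies on one side of $t^*$, and it is disjoint from whichever of $E_i^\pm$ lies on the other side. Letting $\rho\uparrow U(z)$ gives $V=U$.

**Case 2: $a_1>a_2$.** Restrict the first net input to $|w_1|\le a_2/a_1$. Case 1 applies to the restricted system, whose reconstructed value is at least $(a_2/a_1)U$. Thus $\kappa\le a_1/a_2$.

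For the reverse inequality, fix $t_0\in(0,T)$. Take $p_1=(t-t_0)/\varepsilon$ and all other $p_i=0$. As $\varepsilon\to0$, we have $\liminf U\ge g_1(t_0)$. The output $y_1$ has a zero that tends to $t_0$ uniformly in $w$, and $\|y\|\le g_2$ at that zero. Hence $\limsup V\le g_2(t_0)$. ∎

The 4D model of [1] uses the same bounds on both axes. When the evader is stronger, it therefore falls in the exact case of Theorem 4.

## V. Collision Avoidance with Higher-Order Integrators

We finally consider identical chains $y_i^{(n)}=u_i-d_i$, which include jerk and snap models. Equal bounds no longer give exactness.

**Theorem 5.** Consider $N\ge2$ identical integrator chains of order $n$.

(a) If $n\ge3$, then $\kappa\ge2$.

(b) If $m,J\ge1$ are integers and $n>3JNm^{N-1}$, then $\kappa\ge(2m+1)\,J/(J+1)$.

Consequently, for every $m\ge1$, the supremum of $\kappa$ over identical integrator chains satisfying (6) is exactly $2m+1$.

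*Proof.* (a) Fix $\tau\in(0,T)$, and take the two checkpoints $(\tau,(\pm g(\tau),0,\dots,0))$. Every possible $\hat v(\tau)$ is within $g(\tau)$ of one of them. For every $\eta>0$, Lemma 3 gives a state with $V\le g(\tau)+\eta$ and $U\ge2g(\tau)-\eta$.

(b) Scaling $h$ and the states by a common constant preserves $\kappa$, so assume $g(T)>2m+1$. Since $h$ is nonnegative and nondecreasing,

$$|v_i(t)-v_i(t')|\le|g(t)-g(t')| .$$

Use checkpoints $(\tau,(g(\tau)-o_1,\dots,g(\tau)-o_{N-1}))$, with $\mathcal O$ as in Theorem 3. At each time with

$$g(\tau)\in\{m,\ m+1/J,\ \dots,\ 2m+1\},$$

include all walls, meaning that one $o_i$ equals $2m+1$ and the others lie in $\mathcal O$. At the last of these times, $\tau^*$, also include all checkpoints with every $o_i\in\mathcal O$. The total number is

$$\big((m+1)J+1\big)(N-1)m^{N-2}+m^{N-1}\le3JNm^{N-1}<n .$$

Every checkpoint satisfies $\|Q\|+g(\tau)\ge2m+1$.

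Fix a net input, and consider the lags $g-v_i$ for $i<N$. If they stay below $2m$ on $[0,\tau^*]$, a final checkpoint is within 1 of $\hat v(\tau^*)$. Otherwise, let $t$ be the first time at which one equals $2m$. Each lag is at most $2g$, so $g(t)\ge m$. Some wall time $\tau$ therefore has $|g(\tau)-g(t)|\le1/(2J)$. The lags at $t$ and $\tau$ differ by at most $1/J$, so a wall is within $1+1/J$ of $\hat v(\tau)$.

Thus $C(\mathcal Q)\le1+1/J$, and Lemma 3 proves (b).

For fixed $m$ and $J$, the order $n=3JNm^{N-1}+1$ satisfies (6) once $N$ is large. Letting $J\to\infty$ and using Theorem 1 proves the last statement. ∎

In three dimensions, identical jerk axes have $2\le\kappa\le3$, and identical snap axes have $2\le\kappa\le5$. A hover model with two snap axes and one acceleration axis has $\kappa=\infty$ by Corollary 2. The states that show this have fast encounters and small miss distances.

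**Remark 2.** In [5, Theorem 3 and Table III], the tube is recovered from the fixed-time unavoidable sets on the condition that all of them are nonempty. That condition does not remove the gap. In the proof of (a), choose $\tau$ and $\rho$ with $g(T)<\rho<2g(\tau)$. Every fixed-time unavoidable set then contains the origin, while $V(z)<\rho<U(z)$ for small $\eta$.

## VI. Conclusions and Future Work

For non-oscillatory linear axes with a stronger evader and a cube target, we have determined the worst-case multiplicative error of the decoupled reconstruction up to absolute constants, and exactly for double integrators. For identical axes satisfying (6), enlarging the target by $2m+1$ makes the reconstruction safe. Unless P = NP, no polynomial-time method achieves a smaller constant on that class.

We have not determined the exact safety factor of individual jerk and snap models, and our hardness results do not cover a fixed order $n$. Complex poles, sign-changing impulse responses, unmatched disturbances, and games in which each player is stronger on some axes are also left for future work.
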